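# The price of spurious dynamic relations in sampled processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling hides the dynamic relations between the entries of a continuous-time process. Georgiou and Lindquist proposed to recover them by lifting the sampled model to continuous time, keeping its number of states. We ask how many additional states a lifting needs in order to display relations that are not there. For almost every linear model with $p$ signals, $p$ noise sources and $n\ge p$ states, which has no relations, a lifting with $p-m$ relations needs at least $\frac{2p-1}{p+m-1}n-\frac{p-m}{2}$ states. For all $1\le m<p$ and $n\ge3p^2$, this bound is attained to within $4p^2$ on an open set of models. This determines the critical weight that a parsimony criterion must place on states. For almost every such model, $\lceil p/m\rceil n$ states suffice. For two signals, the least order at which a false relation appears lies almost everywhere between $(3n-1)/2$ and $2n$, and both ends are sharp up to additive constants.

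## I. Introduction

Suppose that we know the exact statistics of $p$ signals sampled with period $h$, and that we have found a continuous-time model which reproduces them using only $m<p$ noise sources. The model asserts that the signals obey $p-m$ exact differential equations. The subject of this paper is whether these equations should be believed.

The question arises from the work of Georgiou and Lindquist [1]. They observed that dynamic relations are lost in the sampled spectral density. They proposed to *lift* the sampled model to a finer time scale and to prefer the consistent model with the most relations. The liftings in [1] retain the state dimension of the sampled model. Consistency with the data does not require this, since modes that oscillate at multiples of the sampling frequency can merge or cancel in the samples. Such modes can also imitate independent noise sources. A lifting can thus buy relations with states, and the price determines how far the proposal of [1] can be extended.

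Consider a generic model with $p$ noise sources and $n\ge p$ states, and let $N$ be the order of a lifting with $m$ sources. A plain count of parameters suggests that such a lifting becomes possible when $(p+m)N\approx2pn$. We show that the threshold is instead
$$(p+m-1)N\approx(2p-1)n .$$
Below it, almost no model has such a lifting. Slightly above it, an open set of models does. The error is an additive constant depending only on $p$, and the threshold is the same for every sampling period. As in [1], we do not consider statistical estimation. All our liftings are in continuous time.

The paper is organized as follows. Section II defines the least order of a lifting of given rank. Section III proves the lower bound, also for models that already have some relations. Section IV shows that $\lceil p/m\rceil n$ states suffice whenever the spectral density is strictly positive. Section V constructs liftings at the threshold and draws the consequence for model selection. Section VI exhibits an open set of models for which a lifting with one noise source needs, for large $n$, at least about $n\max\{2,\log p\}$ states. Section VII discusses earlier work and implications.

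## II. Liftings, order and spectral rank

Fix $p\ge2$. A *model* is a real triple $\theta=(F,G,H)$, with $F$ an $n\times n$ stability matrix, $G$ of size $n\times r$ and $H$ of size $p\times n$. It describes the stationary process
$$dx=Fx\,dt+G\,dw,\qquad \zeta=Hx,$$
where $w$ is a standard Wiener process. We call $n$ the *order* and do not require minimality. These models form an open set $\mathcal M(n,r)$ of dimension $n^2+n(p+r)$, and "almost every" refers to Lebesgue measure on it. A prime denotes transposition without conjugation.

Write $v(t)=He^{Ft}G$ for the impulse response, $V(s)=H(sI-F)^{-1}G$ for the transfer function, and $\Phi(s)=V(s)V(-s)'$ for the spectral density. The *rank* of the model is the normal rank $m$ of $V$. The number of dynamic relations is then $p-m$ [1]. For $t\ge0$ the covariance function is
$$\Lambda(t)=\int_0^\infty v(t+\tau)v(\tau)'d\tau=He^{Ft}PH',\qquad FP+PF'+GG'=0. \tag{1}$$

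A *lifting* of $\theta$ is any model with the same covariances $\Lambda(kh)$, $k=0,1,2,\dots$. We study
$$N_m(\theta):=\text{the least order of a lifting of }\theta\text{ of rank at most }m,$$
with the value $\infty$ if there is none. The substitution $(F,G,H)\mapsto(hF,\sqrt h\,G,H)$ reduces every period to $h=1$, which we assume unless stated otherwise.

We use spectral factorization in the following form [2], [3]. *The spectral density of a model of order $N$ and rank $m\ge1$ is also that of a minimal model of order at most $N$, with exactly $m$ inputs, whose transfer function has rank $m$ throughout $\operatorname{Re}s>0$. This minimum-phase transfer function is unique up to a constant orthogonal right factor.*

For $r\le\min(n,p)$, let $\mathcal O(n,r)$ consist of the minimal models in $\mathcal M(n,r)$ for which $(s+1)V(s)$ has rank $r$ on the closed right half-plane, including infinity. This set is open. It is nonempty, since $V$ may be taken diagonal, with entries $(s+2)^{n-r}/(s+1)^{n-r+1},\,1/(s+1),\dots,1/(s+1)$, and padded with zero rows.

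**Example 1.** Let one noise source drive two signals $u$ and $y$ through
$$v_1(t)=e^{-t},\qquad v_2(t)=e^{-2t}(2\pi\cos2\pi t-3\sin2\pi t).$$
Then $v_j(t+1)=e^{-j}v_j(t)$ and $\int_0^\infty v_1v_2\,dt=0$. By (1), the samples are those of two *independent* Ornstein–Uhlenbeck processes, a model of order two. Yet $y$ is obtained from $u$ through the stable filter
$$T(s)=\frac{2\pi(s^2-1)}{(s+2)^2+4\pi^2}.$$
The relation has cost one additional state.

## III. How many states does a relation cost?

A spectral density of order $N$ and rank $m$ has $(p+m)N-\binom m2$ parameters. We show that each additional state of a lifting forfeits at least one of them. The relevant count is therefore
$$D(N,m):=(p+m-1)N-\binom m2 .$$
It is strictly increasing in $N$, and also in $m$ for $m\le N$.

**Theorem 1.** *Let $1\le r\le\min(n,p)$. Almost every $\theta\in\mathcal M(n,r)$ has rank $r$, and each of its liftings, of order $N$ and rank $m$, satisfies*
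$$N\ge n\quad\text{and}\quad D(N,m)\ge D(n,r). \tag{2}$$
*In particular, for $1\le m<p\le n$ and almost every $\theta\in\mathcal M(n,p)$,*
$$N_m(\theta)\ge\frac{2p-1}{p+m-1}\,n-\frac{p-m}2 . \tag{3}$$

*Proof.* We use the following fact about semialgebraic maps [4]. If all nonempty fibers have dimension at most $b$, then the dimension of the source exceeds that of the image by at most $b$. The same holds with "at least" in both places.

*Generic models.* Two models of order $n$ have the same covariance function exactly when they have the same image under the rational map
$$\mathcal J:\theta\mapsto(HF^kPH')_{k=0}^{2n-1}.$$
By uniqueness of the minimum-phase factor, the fibers of $\mathcal J$ in $\mathcal O(n,r)$ are orbits of $GL(n)\times O(r)$, of dimension $n^2+\binom r2$. The Jacobian of $\mathcal J$ has its maximal rank off a proper algebraic set, and hence somewhere in $\mathcal O(n,r)$. By the constant rank theorem, the fibers have dimension $n^2+\binom r2$ wherever the Jacobian has maximal rank.

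Let $\mathcal M_0$ consist of the models of rank $r$ with the following three properties.

- The Jacobian of $\mathcal J$ has maximal rank.
- The $n$ eigenvalues $\lambda_j$ of $F$ are distinct modulo $2\pi i$.
- All coefficients in the expansion $\Lambda(t)=\sum_jR_je^{\lambda_jt}$ are nonzero.

Given the second property, the third says that $(F,PH',H)$ is minimal. It holds when $F$ is diagonal and $G,H$ have positive entries, so it fails only on a proper algebraic set. Thus $\mathcal M_0$ has full measure.

*Constraints on a lifting.* Let $\tilde\theta=(\tilde F,\tilde G,\tilde H)$ be a lifting of $\theta\in\mathcal M_0$, of order $N$ and rank $m$. By spectral factorization we may assume that it is minimal and has $m$ inputs. Divide the eigenvalues of $\tilde F$ into classes modulo $2\pi i$. Let $c$ be the number of classes, and let $\Pi_\gamma$ be the spectral projection of the class $\gamma$.

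The sampled covariance of $\tilde\theta$ is a sum of $c$ distinct exponential sequences with polynomial coefficients. The constant terms of these polynomials are $\tilde H\Pi_\gamma\tilde P\tilde H'$. Such expansions are unique. Hence every $\lambda_j$ is congruent to one of the classes, and
$$\tilde H\Pi_\gamma\tilde P\tilde H'=\begin{cases}R_j&\text{if }\gamma\text{ is congruent to }\lambda_j,\\0&\text{for the other }c-n\text{ classes.}\end{cases} \tag{4}$$
In particular $N\ge c\ge n$. By observability $\tilde H\Pi_\gamma\ne0$, so there is a row vector $\xi\in\mathbb Q^p$ with $\xi\tilde H\Pi_\gamma\ne0$ for all $\gamma$.

Fix $N,m,c,\xi$ and an integer bound on the moduli of the eigenvalues of $F$ and $\tilde F$. There are countably many such choices. Let $Z$ be the set of all pairs $(\theta,\tilde\theta)$ with these data, where $\theta\in\mathcal M_0$, the model $\tilde\theta$ is minimal with $m$ inputs and rank $m$, every $\lambda_j$ is congruent to a class, and (4) holds. Only finitely many multiples of $2\pi i$ are involved, so $Z$ is semialgebraic.

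*The count.* We bound $\dim Z$ by choosing the components of a pair in turn.

1. The characteristic polynomial of $\tilde F$ has at most $c$ free real parameters: one for each self-conjugate class and two for each conjugate pair of classes. Matrices with a given characteristic polynomial form finitely many similarity classes, each of dimension at most $N^2-N$. So $\tilde F$ contributes at most $N^2-N+c$.
2. The matrix $\tilde G$ contributes at most $Nm$.
3. Extend $\xi$ to a basis of row vectors with second element $\xi_2$, and choose $\xi\tilde H$ first. The rows $\xi\tilde H\Pi_\gamma$ are nonzero and lie in different spectral subspaces, and $\tilde P>0$. Hence (4) imposes $c-n$ independent linear equations on $\xi_2\tilde H$. So $\tilde H$ contributes at most $Np-(c-n)$.
4. Given $\tilde\theta$, there are finitely many possibilities for the $\lambda_j$ and $R_j$. So $\theta$ lies in finitely many fibers of $\mathcal J$ and contributes at most $n^2+\binom r2$.

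The number $c$ cancels in the sum. Moreover, $GL(N)\times O(m)$ acts freely on the component $\tilde\theta$ and preserves $Z$. The projection of $Z$ to $\mathcal M(n,r)$ therefore has dimension at most
$$\dim Z-N^2-\binom m2\le D(N,m)+n^2+n+\binom r2 .$$
Since $\dim\mathcal M(n,r)=D(n,r)+n^2+n+\binom r2$, the projection is a null set when $D(N,m)<D(n,r)$. This proves (2).

Inequality (3) follows from the monotonicity of $D$ and the identity $\binom p2-\binom m2=(p-m)(p+m-1)/2$. ∎

**Example 2.** Exceptional models exist. With $a=\sqrt{1+4\pi^2}$, take
$$\tilde F=\begin{pmatrix}-2&-a\\a&0\end{pmatrix},\qquad\tilde G=\begin{pmatrix}2\\0\end{pmatrix},\qquad\tilde H=I .$$
Then $e^{\tilde F}=e^{-1}I$ and $\tilde P=I$. This is a rank-one lifting of $(-I,\sqrt2I,I)$ with no additional state.

## IV. Trading noise sources for states

One noise source can approximate several if it is modulated by orthogonal carriers. Let $f$ be an integer with $fm\ge p$. Choose a symmetric set of $f$ integers $k$, and real functions $\varphi_1,\dots,\varphi_f$ that are orthonormal on $[0,1]$ and span the corresponding exponentials $e^{2\pi ikt}$. Stack the blocks $\varphi_1I_m,\dots,\varphi_fI_m$, and let $\Omega(t)$ consist of the first $p$ rows. Then
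$$\int_0^1\Omega\Omega'dt=I_p,\qquad\text{and}\qquad\int_0^1\Omega\,dt=0\ \text{ if }f\text{ is even.} \tag{5}$$

For $(F,G,H)\in\mathcal M(n,p)$ and a positive integer $L$, the function $He^{Ft}G\,\Omega(Lt)$ is real and has a stable complex realization of dimension $fn$. It is therefore the impulse response of a model with $m$ inputs and order at most $fn$.

As $L\to\infty$, the Riemann–Lebesgue lemma allows us to replace $\Omega(Lt)$ and $\Omega(Lt)\Omega(Lt)'$ by their means in the integrals below, locally uniformly in all parameters. The next lemma turns this approximation into exact agreement.

**Lemma 1.** *Let $\Gamma$ be a $C^1$ map between finite-dimensional real vector spaces, with surjective derivative at $z_0$. There are a compact set $K$ and a number $\delta>0$ such that every continuous $\tilde\Gamma$ with $|\tilde\Gamma-\Gamma|\le\delta$ on $K$ takes all values within $\delta$ of $\Gamma(z_0)$.*

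*Proof.* For small $\delta$, the map $\Gamma$ has a continuous right inverse $\sigma$ on the closed ball of radius $2\delta$ about $\Gamma(z_0)$. Let $K$ be its image. If $|y-\Gamma(z_0)|\le\delta$, then $x\mapsto y+x-\tilde\Gamma(\sigma(x))$ maps the ball into itself. A Brouwer fixed point satisfies $\tilde\Gamma(\sigma(x))=y$. ∎

**Theorem 2.** *Let $\theta$ have order $n$. Suppose that $\Phi(i\omega)>0$ for all real $\omega$ and that $\lim_{\omega\to\infty}\omega^2\Phi(i\omega)>0$. Then*
$$N_m(\theta)\le\lceil p/m\rceil\,n\qquad(1\le m\le p).$$
*For $n\ge p$, the hypothesis holds almost everywhere in $\mathcal M(n,p)$.*

*Proof.* We may take $\theta$ minimal and minimum-phase, with $p$ inputs. The hypothesis then places it in $\mathcal O(n,p)$. Keep $F$ and $H$ fixed, and regard $\Gamma(G)=PH'$ as a map into
$$\mathcal B=\{B\in\mathbb R^{n\times p}:HB\text{ is symmetric}\}.$$
Since $H$ has rank $p$, we have $\dim\mathcal B=np-\binom p2$.

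Suppose that the derivative of $\Gamma$ annihilates $\delta G$. By (1), the variation of $\Phi$ vanishes. Hence $S=V^{-1}\delta V$ satisfies $S(s)=-S(-s)'$. This function is proper and has no poles in the closed right half-plane, so it is a constant skew-symmetric matrix. Observability gives $\delta G=GS$. The kernel thus has dimension at most $\binom p2$, and the derivative is onto $\mathcal B$.

Take $f=\lceil p/m\rceil$. The maps
$$\Gamma_L(\tilde G)=\int_0^\infty e^{Ft}\tilde G\,\Omega(Lt)\Omega(Lt)'\tilde G'e^{F't}H'dt$$
take values in $\mathcal B$ and converge locally uniformly to $\Gamma$. By Lemma 1, for large $L$ there is a $\tilde G$ with $\Gamma_L(\tilde G)=PH'$. Since $\Omega$ is periodic, the impulse response $He^{Ft}\tilde G\,\Omega(Lt)$ has the sampled covariances $He^{Fk}\Gamma_L(\tilde G)=\Lambda(k)$.

For the last assertion, let $z(s)=\det(sI-F)\det V(s)$. The hypothesis holds if $\det HG\ne0$ and the polynomials $z(s)$ and $z(-s)$ are coprime. These conditions hold on $\mathcal O(n,p)$, so they fail only on a proper algebraic set. ∎

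## V. Relations at the lowest price

Modulation copies every mode, which is too expensive to reach (3). We shall modulate only $p$ of the modes and keep a single copy of each of the others. The missing freedom is supplied by new poles, all congruent to $-2$ modulo $2\pi i$. They give rise to a single exponential in the sampled covariance, which can be cancelled at a cost independent of $n$.

Let $1\le m<p$ and $n\ge3p^2$. Put $\rho=p-m$ and $\nu=n-p$. Let $d$ be the least even integer with $m(p+m-1)d\ge\nu$, and put $q=\rho md$. Then
$$q\le\frac{\rho\nu}{p+m-1}+2\rho m\le\nu . \tag{6}$$
The second inequality holds because $\nu\ge2p^2$ gives $\nu\frac{2m-1}{p+m-1}\ge\frac{\nu m}{p+m}\ge2\rho m$.

Fix distinct $\lambda_1,\dots,\lambda_\nu\in(-1,0)$, and put $\mu_k=-2+2\pi ik$ for $k=\pm1,\dots,\pm q/2$. Given vectors $h_j\in\mathbb R^p$, consider
$$W(s)=\sum_{j=1}^\nu\frac{h_jg_j'}{s-\lambda_j}+U(s),\qquad U(s)=\frac{X_0}{s+2}+\sum_k\frac{a_kb_k'}{s-\mu_k}. \tag{7}$$
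The parameters, collectively denoted by $z_2$, are $g_j\in\mathbb R^m$, $X_0\in\mathbb R^{p\times m}$, $a_k=\bar a_{-k}\in\mathbb C^p$ and $b_k=\bar b_{-k}\in\mathbb C^m$. The coefficient of $e^{\lambda_jt}$ in the covariance function of $W$ is $h_j(W(-\lambda_j)g_j)'$. The main step is to show that the second factors can be varied freely. This takes essentially all $p+m-1$ parameters of each residue $a_kb_k'$.

**Lemma 2.** *The $h_j$ can be chosen so that the map $z_2\mapsto(W(-\lambda_j)g_j)_{j=1}^\nu\in\mathbb R^{p\nu}$ has surjective derivative at some point.*

*Proof.* Split the outputs into an upper block of size $m$ and a lower block of size $\rho$. Write $\mathbf e_\alpha$ for standard basis vectors.

*The point.* Assign to each $k$ a cell $(\alpha_k,\beta_k)$ of a $\rho\times m$ array. Give $k$ and $-k$ the same cell, and use every cell $d$ times. Likewise assign to each $j\le q$ a cell $(\alpha(j),\beta(j))$, using every cell $d$ times. To each $j$ with $q<j\le\nu$ assign only a column $\beta(j)$, in such a way that no column is assigned to more than $(p+m-1)d$ indices $j$ in all. This is possible by (6) and the choice of $d$.

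Set $h_j=\binom0{\mathbf e_{\alpha(j)}}$ for $j\le q$, and $h_j=0$ otherwise. Take
$$g_j=\mathbf e_{\beta(j)},\qquad X_0=\binom I0,\qquad a_k=\varepsilon\binom0{\mathbf e_{\alpha_k}},\qquad b_k=\mathbf e_{\beta_k}.$$

For $\varepsilon\ne0$, the variation $\delta U$ ranges over a space that does not depend on $\varepsilon$. Its residue at $-2$ is arbitrary. Its residue at $\mu_k$ is, subject to conjugate symmetry, an arbitrary matrix supported on the union of column $\beta_k$ and row $\alpha_k$ of the lower block. We call such variations admissible. Their upper and lower blocks, $\delta U_1$ and $\delta U_2$, can be chosen independently.

The $j$th component of the derivative is
$$W(-\lambda_j)\,\delta g_j+\Big[\delta U(s)+\sum_l\frac{h_l\,\delta g_l'}{s-\lambda_l}\Big]_{s=-\lambda_j}g_j . \tag{8}$$
As a linear map of $(\delta g,\delta U)$, this depends on $\varepsilon$ only through $W$, and continuously. It therefore suffices to prove surjectivity with $\varepsilon=0$ in $W$, keeping the same admissible variations.

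*The upper block.* The upper block of (8) is $\delta g_j/(2-\lambda_j)+\delta U_1(-\lambda_j)g_j$. It can be prescribed by means of $\delta g_j$. It remains to prescribe the lower block while keeping the upper block zero.

Let $\mathcal S$ be the space of real strictly proper $m\times m$ rational matrices whose column $\beta$ has only simple poles, located among the $\rho d$ points $\mu_k$ with $\beta_k=\beta$. Its dimension is $mq$. For $M\in\mathcal S$, the admissible choice
$$\delta U_1(s)=\frac{M(s)}{s+2},\qquad\delta g_j=-M(-\lambda_j)g_j$$
makes the upper block vanish. The lower block then equals $E(-\lambda_j)g_j$, where
$$E(s)=\delta U_2(s)-\sum_{l\le q}\mathbf e_{\alpha(l)}g_l'\,\frac{M(s)+M(-\lambda_l)'}{s-\lambda_l}.$$

*The lower block.* Each quotient $(M(s)-M(\lambda_l))/(s-\lambda_l)$ belongs to $\mathcal S$. Its product with $\mathbf e_{\alpha(l)}g_l'$ is thus an admissible lower block and can be absorbed in $\delta U_2$. We obtain
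$$E(s)=E_0(s)-\sum_{l\le q}\frac{\mathbf e_{\alpha(l)}\,g_l'S(\lambda_l)}{s-\lambda_l},\qquad S(s):=M(s)+M(-s)', \tag{9}$$
where $E_0$ is an arbitrary admissible lower block.

We claim that the $q$ rows $g_l'S(\lambda_l)$ can be prescribed arbitrarily. Since $\dim\mathcal S=mq$, it is enough to show that $M=0$ if they all vanish. In that case the entry $S_{\beta\gamma}$ vanishes at the $\rho d$ points $\lambda_l$ with $l\le q$ and $\beta(l)=\beta$. Since $S(-s)=S(s)'$, it also vanishes at the $\rho d$ points $-\lambda_l$ with $l\le q$ and $\beta(l)=\gamma$. But this entry is strictly proper, of degree at most $2\rho d$. Hence $S=0$, and its stable part $M$ is zero. This proves the claim.

By (9), the entries of $E$ can now be chosen independently. The entry $E_{\alpha\beta}$ can be any real strictly proper function with simple poles among the following points:

- the $(p-1)d$ points $\mu_k$ with $\alpha_k=\alpha$ or $\beta_k=\beta$;
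- the $md$ points $\lambda_l$ with $l\le q$ and $\alpha(l)=\alpha$.

Its numerator is thus an arbitrary real polynomial of degree less than $(p+m-1)d$. So it can take arbitrary real values at the points $-\lambda_j$ with $\beta(j)=\beta$. These values are exactly the entries of the vectors $E(-\lambda_j)g_j$. ∎

**Theorem 3.** *Let $1\le m<p$ and $n\ge3p^2$. There is a nonempty open subset of $\mathcal M(n,p)$ on which*
$$N_m(\theta)\le\frac{2p-1}{p+m-1}\,n+4p^2 .$$

*Proof.* With the $h_j$ of Lemma 2, put
$$F_2^\circ=\operatorname{diag}(\lambda_j),\qquad F^\circ=\operatorname{diag}(-I_p,F_2^\circ),\qquad H^\circ=(I_p,h_1,\dots,h_\nu).$$
Take $\Omega$ as in (5), with $f\in\{p,p+1\}$ even.

*The candidates.* Let $z_1=(G_1,X_1)$ be a pair of real $p\times p$ matrices, and let $G_2$ be the matrix with rows $g_j'$. For block diagonal $F$ near $F^\circ$ and for $H$ near $H^\circ$, define
$$\tilde v(t)=He^{Ft}\mathbf G(t)+e^{-2t}\mathbf X(t),$$
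where
$$\mathbf G(t)=\begin{pmatrix}G_1\Omega(Lt)\\G_2\end{pmatrix},\qquad\mathbf X(t)=X_1\Omega(Lt)+X_0+\sum_ka_kb_k'e^{2\pi ikt}.$$
This is the impulse response of a model with $m$ inputs and order at most $2pf+\nu+m+q$. By (6), this order is within the asserted bound.

Put
$$B=\int_0^\infty e^{Ft}\mathbf G\,\tilde v'dt,\qquad\Sigma=\int_0^\infty\tilde v\tilde v'dt .$$
Since $\mathbf G$ and $\mathbf X$ have period one, the sampled covariances of $\tilde v$ are
$$He^{Fk}B+e^{-2k}(\Sigma-HB).$$
Hence $\tilde v$ is a lifting of $(F,G,H)$ as soon as
$$(B,\Sigma)=(PH',HPH'). \tag{10}$$
We solve (10) for $(z_1,z_2)$, regarding both sides as pairs whose second member is symmetric.

*The limiting equations.* Let $L\to\infty$ and $(F,H)\to(F^\circ,H^\circ)$. By (5), the cross terms between modulated and unmodulated parts disappear. The map $(z_1,z_2)\mapsto(B,\Sigma)$ converges locally uniformly to
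$$\Gamma(z_1,z_2)=\left(\binom{B_1(z_1)}{B_2(z_2)},\ \Sigma_1(z_1)+\Sigma_2(z_2)\right).$$
Here $B_2$ has the rows $(W(-\lambda_j)g_j)'$, the matrix $\Sigma_2$ is the output variance of (7), and
$$B_1=\tfrac12G_1G_1'+\tfrac13G_1X_1',\qquad\Sigma_1=B_1+\tfrac13X_1G_1'+\tfrac14X_1X_1'.$$

At $z_1=(I,0)$ we have $B_1=\Sigma_1=I/2$, and the derivative of $(B_1,\Sigma_1)$ is surjective. Indeed, $\delta X_1$ prescribes $\delta\Sigma_1-\delta B_1=\delta X_1/3$, and the symmetric part of $\delta G_1$ then prescribes $\delta\Sigma_1$.

*A solution in the limit.* Start from the point of Lemma 2, and multiply $g_j$, $X_0$ and $a_k$ by a small $\tau>0$. This multiplies $B_2$ and $\Sigma_2$ by $\tau^2$ and keeps the derivative of $B_2$ surjective.

Consider the model $\theta^\circ=(F^\circ,\binom IY,H^\circ)$, where $Y\in\mathbb R^{\nu\times p}$. The lower block of its matrix $PH'$ is $(I-F_2^\circ)^{-1}Y+O(|Y|^2)$. By the inverse function theorem, this equals $B_2$ for some $Y=O(\tau^2)$. The upper block of $PH'$ and the matrix $HPH'-\Sigma_2$ both tend to $I/2$ as $\tau\to0$. For small $\tau$ they therefore equal $B_1$ and $\Sigma_1$ at some $z_1$ close to $(I,0)$.

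Fix such a $\tau$. At the resulting point, $\Gamma$ equals the right side of (10) for $\theta^\circ$. Its derivative there is surjective, because $z_2$ controls $B_2$ and then $z_1$ controls $B_1$ and $\Sigma$.

*Exact solutions.* By Lemma 1, equation (10) is solvable for large $L$ and all $(F,G,H)$ near $\theta^\circ$ with $F$ block diagonal. The two blocks of $F^\circ$ have disjoint spectra. Hence every model close enough to $\theta^\circ$ can be brought to this form by a change of basis close to the identity. ∎

Theorems 1 and 3 tell us how states must be weighed against relations. For a weight $w\ge0$, give a lifting of order $N$ and rank $m$ the score
$$(w+m)N-\binom m2 . \tag{11}$$
The choice $w=p$ counts parameters, and smaller weights favor relations.

**Corollary 1.** *If $w>p-1$ and $1\le r\le\min(n,p)$, then for almost every $\theta\in\mathcal M(n,r)$ all liftings of least score have order $n$ and rank $r$. If $0\le w<p-1$ and $n$ is large enough, then for almost every $\theta$ in a nonempty open subset of $\mathcal M(n,p)$ all liftings of least score have a relation, although $\theta$ has none.*

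*Proof.* The score equals $D(N,m)+(w-p+1)N$. The first claim follows from (2) and the strict monotonicity of $D$.

For the second, almost everywhere each lifting of rank $p$ has order at least $n$, and so has score at least $(w+p)n-\binom p2$. Theorem 3 provides a lifting of rank one with score at most $(w+1)\big((2-1/p)n+4p^2\big)$. This is smaller for large $n$, because $(w+1)(2-1/p)<w+p$ is equivalent to $w<p-1$. ∎

## VI. When is the price higher?

The bound of Theorem 3 does not extend to almost every model. To show this we give the noise sources very different intensities and sample quickly. A lifting of rank one must then use at least $p$ frequency bands, and its numerator must have many zeros in each of them.

Let $n>p$, and put $d_\ell=\lfloor(n-p)/\ell\rfloor$ for $\ell=1,\dots,p$.

**Lemma 3.** *There are a model in $\mathcal M(n,p)$ with invertible transfer function $W$, real numbers $\omega_1,\dots,\omega_{n-p}$, and complex rows $y_j$ with $y_jW(i\omega_j)=0$, such that the following holds. Let $a\ne0$ be a complex polynomial vector with $y_ja(i\omega_j)=0$ for all $j$. Then $u=W^{-1}a$ is a polynomial of degree $\deg a+1$. If moreover the last $p-\ell$ entries of $u$ vanish, then $\deg a\ge d_\ell$.*

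*Proof.* Let $J$ be a real skew-symmetric matrix of size $n-p$ with simple eigenvalues $i\omega_j$, and let $b$ be a real cyclic vector for it. Take
$$F=\begin{pmatrix}F_{11}&F_{12}\\F_{21}&J\end{pmatrix},\qquad G=\binom{I_p}0,\qquad H=(I_p,0).$$
Let $G_\ell$ consist of the first $\ell$ columns of $G$. We require that $F$ be stable and that
$$(G_\ell,FG_\ell,\dots,F^{d_\ell}G_\ell)\ \text{ have full column rank for every }\ell. \tag{12}$$

Stability holds when $F_{11}=-I$, $F_{12}=-F_{21}'$ and $(J,F_{21})$ is reachable, and hence on a nonempty open set of $(F_{11},F_{12},F_{21})$. For a given $\ell$, the rank condition holds when $F_{11}$ and $F_{12}$ vanish and $F_{21}$ begins with the columns $b,J^{d_\ell}b,\dots,J^{(\ell-1)d_\ell}b$. So it holds off a proper algebraic set. All the requirements can therefore be met together.

Let $\eta_j$ be a left eigenvector of $J$ for $i\omega_j$, and put $y_j=\eta_jF_{21}$. The lower block $X$ of $(sI-F)^{-1}G$ satisfies $(sI-J)X=F_{21}W$. Hence $y_jW(i\omega_j)=0$.

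For $a$ as in the statement, $x=(sI-J)^{-1}F_{21}a$ has no poles, so it is a polynomial of degree less than $\deg a$. Therefore
$$u=W^{-1}a=(sI-F_{11})a-F_{12}x$$
is a polynomial of degree $\deg a+1$, and $(sI-F)\binom ax=Gu$. Writing $u=\sum_ku_ks^k$, we obtain $\sum_kF^kGu_k=0$. If $u$ is supported on its first $\ell$ entries, (12) forces $\deg u>d_\ell$. ∎

**Theorem 4.** *For $n>p\ge2$, there is a nonempty open subset of $\mathcal M(n,p)$ on which*
$$N_1(\theta)\ge\max\Big\{2(n-p),\ 1+\sum_{\ell=1}^p\Big\lfloor\frac{n-p}\ell\Big\rfloor\Big\}.$$

*Proof.* Suppose that the models with $N_1\le N$ are dense in $\mathcal M(n,p)$. It suffices to show that $N$ is at least the stated maximum. By rescaling time, density holds for every sampling period $h$.

*Test forms.* Take $W$ from Lemma 3. Fix a compact interval $\mathcal I$ of positive length on which $W(i\omega)$ is invertible, and distinct points $\sigma_0,\dots,\sigma_N\in\mathcal I$. For a vector function $a$, define
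$$Q_\ell(a)=\sum_j|y_ja(i\omega_j)|^2+\sum_{k=0}^N\sum_{\beta>\ell}|\mathbf e_\beta'W(i\sigma_k)^{-1}a(i\sigma_k)|^2 .$$
By Lemma 3, a nonzero polynomial vector of degree less than $N$ with $Q_\ell(a)=0$ has degree at least $d_\ell$.

Put $W_\varepsilon=W\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{p-1})$. The sum of $Q_\ell$ over the columns of $W_\varepsilon$ is $O(\varepsilon^{2\ell})$. On $\mathcal I$, the $\ell$th largest eigenvalue of $W_\varepsilon W_\varepsilon^*$ is at least $c\,\varepsilon^{2\ell-2}$ for some $c>0$. Here and below, constants do not depend on $\varepsilon$.

*Frequency bands.* For any model, the periodized density $\sum_{\kappa\in(2\pi/h)\mathbb Z}\Phi(i\omega+i\kappa)$ is determined by the sampled covariances. Uniformly on bounded sets of $\omega$, it depends continuously on the model and tends to $\Phi(i\omega)$ as $h\to0$.

For each $\varepsilon$, first choose $h\le\varepsilon$ small enough, and then choose a model with $N_1\le N$ close enough to that of $W_\varepsilon$. Its lifting has a real transfer function $V=a/\chi$, with $a$ a polynomial vector, $\chi$ a stable scalar polynomial and $\deg a<\deg\chi\le N$. Writing $V_\kappa(s)=V(s+i\kappa)$, we can thus arrange that
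$$\sum_\kappa V_\kappa(i\omega)V_\kappa(i\omega)^*=W_\varepsilon(i\omega)W_\varepsilon(i\omega)^*+O(\varepsilon^{2p}) \tag{13}$$
uniformly on $\mathcal I\cup\{\omega_j\}$. In particular, $\sum_\kappa Q_\ell(V_\kappa)=O(\varepsilon^{2\ell})$.

Since $\chi$ has at most $N$ zeros, for small $h$ there is an $\omega_*\in\mathcal I$ such that every point $i\omega_*+i\kappa$ is at distance at least $|\mathcal I|/(2N+2)$ from all of them. Comparing linear factors gives
$$|\chi(i\omega+i\kappa)|\le C\,|\chi(i\omega_*+i\kappa)|\qquad\text{for all }\kappa\text{ and all }\omega\in\mathcal I\cup\{\omega_j\}. \tag{14}$$

Call $\kappa$ *$\ell$-good* if $Q_\ell(V_\kappa)<\varepsilon|V_\kappa(i\omega_*)|^2$. The other $\kappa$ together contribute $O(\varepsilon^{2\ell-1})$ to the trace of (13) at $\omega_*$. For small $\varepsilon$ this is less than the $\ell$th eigenvalue of that matrix. Each term in (13) has rank at most one, so at least $\ell$ values of $\kappa$ are $\ell$-good. We may therefore choose distinct $\kappa_1,\dots,\kappa_p$ such that $\kappa_\ell$ is $\ell$-good.

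*Counting zeros.* Let $a_\ell$ be the polynomial $a(s+i\kappa_\ell)$, scaled so that its coefficient vector has norm one. By (14), $Q_\ell(a_\ell)=O(\varepsilon)$. Along a suitable sequence $\varepsilon\to0$, each $a_\ell$ converges to a nonzero polynomial on which $Q_\ell$ vanishes. This limit has degree at least $d_\ell$.

Choose a real row $\xi$ that annihilates none of the $p$ leading coefficients of these limits. By Hurwitz's theorem, the nonzero polynomial $\xi a$ eventually has at least $d_\ell$ zeros in a disc of fixed radius about $i\kappa_\ell$. Being real, it has as many about $-i\kappa_\ell$. Discs with different centers are disjoint for small $h$. Hence $N-1\ge\sum_\ell d_\ell$.

Finally, if $\kappa_1\ne0$ then $N-1\ge2d_1$. If $\kappa_1=0$, then $\kappa_2\ne0$ and $N-1\ge d_1+2d_2$. In both cases $N\ge2(n-p)$. ∎

**Example 3.** Consider two signals, for which a lifting of rank one asserts a single relation such as $y=T(s)u$. Let $n\ge12$. By Theorems 1 and 2, almost every model in $\mathcal M(n,2)$ satisfies
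$$\frac{3n-1}2\le N_1\le2n .$$
By Theorems 3 and 4, we have $N_1\le3n/2+16$ on one nonempty open set and $N_1\ge2n-4$ on another. For $n>40$, the price of the relation therefore has no generic value.

## VII. Concluding remarks

Aliasing has mostly been studied at a fixed order. Phillips [5] described the ambiguity of the matrix logarithm, and Hansen and Sargent [6] showed that positivity of the noise covariance in general leaves only finitely many of these alternatives. Schlemm and Stelzer [7] obtained identifiability by confining the poles to the Nyquist strip. Mlikota [8] recently treated subsampled scalar autoregressions of given order. The indirect method of identification [9] also preserves the order, as do the liftings of [1] and their further study by Cao, Lindquist and Picci [10]. The use of additional aliased poles goes back at least to Chan and Tong [11], who embedded a first-order autoregression with negative coefficient in a second-order model. We know of no earlier bounds on the order needed to lower the spectral rank.

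Several of our tools are borrowed. Orthogonal carriers are standard in communications. Testing tangent spaces of rank-one matrices at coordinate points, as in Lemma 2, is familiar from the study of secant varieties [12]. Lemma 3 rests on the classical link between controllability indices and polynomial bases [13]. The absence of a generic value in Example 3 parallels a theorem of Byrnes and Lindquist [14] on the positive degree of a partial covariance sequence.

Our results leave three questions open. We have shown that (2) is sharp, up to an additive constant, for models without relations, but not for $m<r<p$. For $p\ge3$, the essential supremum of $N_1/n$ for large $n$ has only been placed between $\max\{2,1+\frac12+\dots+\frac1p\}$ and $p$. We have also not treated liftings to a finer discrete time scale.

For the search for dynamic relations from exact sampled statistics, the conclusions are these:

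a) For generic models with $r\le\min(n,p)$ sources, a lifting that keeps the order, as in [1], never overstates the number of relations.

b) For generic models without relations, a false claim of $p-m$ relations stays excluded until the order has grown by about the factor $(2p-1)/(p+m-1)$. No larger factor is valid.

c) When liftings of different orders are compared by the score (11), any weight above $p-1$ generically returns the true order and rank, and any weight below $p-1$ can fail.
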